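# One Wrong Strand: Verified Random Access Costs as Much as Full Retrieval under Uniform DNA Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the coverage depth model of DNA storage, $k$ information strands are encoded into $n$ strands, and an encoded strand is retrieved, always correctly, after $t$ random reads of it. We ask what random access to one information strand costs if up to $e\ge1$ retrieved strands may be wrong. The retrieved set must then determine the requested strand even after any $e$ of its members are discarded. Under uniform sampling, for all $t$ and all $n\ge k+e$, we prove that every code, linear or not, needs on average at least the expected time to retrieve $k+e$ strands. Equality holds exactly for MDS codes, which verify the entire message in that time. For $t=1$, no other sampling distribution does better. For a prescribed distribution with probabilities of order $1/n$, a fixed rate, and sufficiently long strands, we determine the asymptotic optimum. The uniform result follows from a Kraft inequality for random verification times. We also apply this inequality to wrong reads, to content-dependent stopping (with an explicit loss), and to linear codes over large fields with random errors (asymptotically).

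## I. Introduction

A DNA archive is read by sequencing random molecules from a pool, so the price of a query is the number of reads needed to answer it. Bar-Lev, Sabary, Gabrys, and Yaakobi [1] formalized this as the *coverage depth problem*, and found that two kinds of queries call for different codes. MDS codes are optimal for retrieving all $k$ information strands. They are not optimal for retrieving one: with noiseless uniform sampling, a systematic MDS code needs $k$ reads in expectation, while other codes need fewer. The size of this gain has been studied intensively [2]–[7].

In these works the outer code only has to handle erasures, since a strand is either missing or known exactly. However, a strand can also be present and wrong. It may have been synthesized incorrectly, its inner decoder may miscorrect, or the pool may contain a foreign molecule with a valid index. For full retrieval, guarding against one such strand is cheap: with an MDS code one waits for $k+1$ strands instead of $k$. We ask what the same guarantee costs for random access.

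In the language of coupon collecting, *how many coded coupons must be drawn until a given information coupon can be decoded without relying on any single one of them?* One might expect a compromise between the local structure that speeds up random access and the global structure of an MDS code. Two copies of a strand already check each other, so there is no obstruction of Singleton type. Nevertheless, we show that under uniform sampling no compromise helps. Averaged over the information strands, verifying one takes at least as long as an MDS code takes to verify all of them, and every non-MDS code is strictly worse.

Section II describes the model. Section III states the problems, reviews related work, and lists our results. Section IV treats the uniform distribution and Section V arbitrary distributions. Section VI considers three other error models, and Section VII closes with open problems.

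## II. Definitions and Channel Model

We use the model of [1]. Let $\Sigma=\{A,C,G,T\}$, let $q=4^\ell$, and let $H_n$ be the $n$-th harmonic number. An *$(n,k)$ code* $\mathcal C$ is an injective map from messages $\mathbf U=(\mathbf u_1,\dots,\mathbf u_k)\in(\Sigma^\ell)^k$ to codewords $\mathbf X=(\mathbf x_1,\dots,\mathbf x_n)\in(\Sigma^\ell)^n$. It is *MDS* if any $k$ encoded strands determine $\mathbf U$, and *linear* if it is linear over $\mathbb F_q\cong\Sigma^\ell$. Reed–Solomon codes have both properties and exist whenever $q\ge n$.

Reads are drawn independently from a *channel distribution* $\mathbf p=(p_1,\dots,p_n)$ with positive entries, and the index of each read is known. The uniform distribution is $\mathbf p_u$. A strand is *retrieved* at its $t$-th read. Under $\mathbf p_u$, let $\nu_t(n,d)$ be the number of reads until $d$ strands are retrieved. In particular, $\mathbb E[\nu_1(n,d)]=n(H_n-H_{n-d})$.

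A set $J\subseteq[n]$ is a *retrieval set* of $\mathbf u_i$ if $\mathbf u_i$ is a function of $\mathbf X_J=(\mathbf x_j)_{j\in J}$.

**Definition 1.** A set $J$ *$e$-verifies* $\mathbf u_i$ if $J\setminus E$ is a retrieval set of $\mathbf u_i$ for every $E$ with $|E|\le e$.

Equivalently, any two messages that differ in $\mathbf u_i$ have codewords that differ in more than $e$ positions of $J$. This is exactly the condition for decoding $\mathbf u_i$ from $J$ so that $e$ wrong strands may cause a rejection but never a wrong answer. Correcting $e$ wrong strands corresponds to $2e$-verification.

**Remark 1.** Like the retrieval sets of [1], Definition 1 refers to indices and not to contents. For linear codes this loses nothing. If $J$ does not $e$-verify $\mathbf u_i$, some message with nonzero $i$-th strand has a codeword of weight at most $e$ on $J$. Adding it to the stored message explains the same observations with at most $e$ wrong strands. Hence a decoder that is never wrong cannot answer yet, even if no error has occurred. Content-dependent stopping for nonlinear codes is treated in Section VI-B.

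It is convenient to let the reads arrive at the points of a rate-one Poisson process. The gaps have mean one and are independent of the indices, so expected times equal expected numbers of reads. Strand $j$ is then retrieved at time $Z_j=G_j/p_j$, where the $G_j$ are independent, with density $f(x)=x^{t-1}\exp(-x)/(t-1)!$ and distribution function $F$. Define

$$
\varphi(x)=\frac{F(x)}{f(x)}=\sum_{m\ge1}\frac{(t-1)!\,x^m}{(t-1+m)!},\qquad \psi(x)=x+\varphi(x),\qquad \chi=\psi^{-1}.
$$

The series shows that $\varphi$ and $\psi$ are increasing, strictly convex bijections of $[0,\infty)$. Hence $\chi$ is increasing and strictly concave.

## III. The Verified Coverage Depth Problem

### A. Problems Definition

Let $\tau_{i,e}$ be the number of reads until the set of retrieved strands $e$-verifies $\mathbf u_i$, with $\tau_{i,e}=\infty$ if this never happens. Suppressing $t$ from the notation, put

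$$
T^{(e)}_{\rm avg}(\mathcal C,\mathbf p)=\frac1k\sum_{i=1}^k\mathbb E[\tau_{i,e}],\qquad T^{(e)}_{\max}(\mathcal C,\mathbf p)=\max_{i\in[k]}\mathbb E[\tau_{i,e}].
$$

The case $e=0$, $t=1$, $\mathbf p=\mathbf p_u$ is the singleton coverage depth problem of [1]. From now on $e\ge1$. Both quantities are infinite unless $n\ge k+e$.

**Problem 1 (Uniform distribution).** Given $n,k,t,e$, minimize $T^{(e)}_{\rm avg}(\mathcal C,\mathbf p_u)$ and $T^{(e)}_{\max}(\mathcal C,\mathbf p_u)$, and find the optimal codes.

**Problem 2 (Arbitrary distributions).** Minimize $T^{(e)}_{\rm avg}(\mathcal C,\mathbf p)$ over $\mathcal C$ for a given $\mathbf p$, and over $\mathcal C$ and $\mathbf p$ jointly.

### B. Related Work

For $e=0$ and $t=1$, the authors of [1] proved the lower bound $(k+1)/2$, refined it in terms of the rate, and constructed codes with expectation below $k$. Formulas, bounds, and better constructions followed in [2]–[5]. Hofmeister, Bitar, and Yaakobi [6] reached about $0.7869k$ asymptotically. They also proved an asymptotic lower bound of $\pi k/4$ for symmetric binary ensembles of bounded column weight under peeling decoding, which Bar-Lev, Elishco, and Gabrys [7] extended to optimal decoding and general fields. In all these results, a strand counts as recovered as soon as one retrieval set has been seen.

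For full retrieval, Kas Hanna [8] analyzed the reliability of MDS-coded storage with erroneous reads. Dupraz et al. [9] approximated the coverage depth when inner decoding can fail, assuming that failures are detected. The conference paper [10] concerns random access over noisy channels; its text was not available to us, so we cannot compare models. We know of no earlier formulation of Problems 1 and 2.

Our tools have two sources. The first is priority encoding transmission [11] and symmetric multilevel diversity coding [12]. There, if a packet-sized part $i$ of a message is decodable from *every* set of $m_i$ packets, then $\sum_i1/m_i\le1$. The analogous inequality for random decoding times is false, as the codes of [1] with expectation below $k$ show. Theorem 1 restores it once one packet may be discarded. Its proof uses Han's dual total correlation [13] and a telescoping sum of subset entropies, as in that literature.

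The second source is auction theory. For a linear code, the time integral that we use as a lower bound is the Vickrey–Clarke–Groves cost of a matroid basis, in the form given by Janson and Sorkin [14, Lemma 3.4]. They show that for i.i.d. uniform costs in a bridgeless matroid, its mean is twice the nominal cost. This parallels the factor of two between the bound $(k+1)/2$ of [1] and our bound $k+1$ for one wrong read. The function $\psi$ is Myerson's virtual cost [15], and Lemma 2 adapts his argument to entropies.

### C. Main Contributions

**Uniform distribution (Problem 1).** For every code, every $t,e\ge1$, and every $n\ge k+e$,
$$T^{(e)}_{\max}(\mathcal C,\mathbf p_u)\ge T^{(e)}_{\rm avg}(\mathcal C,\mathbf p_u)\ge\mathbb E[\nu_t(n,k+e)],$$
and the bound is attained exactly by MDS codes (Theorem 2). This solves Problem 1 whenever an MDS code exists, in particular for $4^\ell\ge n$.

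**Arbitrary distributions (Problem 2).**

1. For $t=1$, every pair $(\mathcal C,\mathbf p)$ has average at least $n(H_n-H_{n-k-e})$. Equality holds exactly for an MDS code with $\mathbf p=\mathbf p_u$ (Theorem 3).
2. For every $\mathbf p$ and $t$ we give an explicit lower bound. It is asymptotically tight when $t$, $e$, and the rate are fixed, $p_j=\Theta(1/n)$, and $4^\ell\ge n$ (Theorem 4).
3. When $n$, $\ell$, and $\mathbf p$ are also free, the optimum for fixed $t,e$ is $(c_t+o(1))k$, where $c_t=\inf_{x>0}x/F(x)$ (Corollary 1).

**Other error models.**

1. If $t=1$ and only $e$ individual reads can be wrong, the average is still at least $k+e$, and this is tight as $n,\ell\to\infty$ (Theorem 5).
2. For uniform messages and uniform sampling, content-dependent stopping can at most replace $k$ in Theorem 2 by $\lfloor(1-\eta)k\rfloor$, where $\eta=\log_q(3kH_n)$ (Theorem 6).
3. For linear codes of fixed rate with $q\gg n^3$, uniform sampling, independent random strand errors, and vanishing decoding error, random access and full retrieval have the same optimal cost to first order (Theorem 7).

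## IV. The Verified Coverage Depth Problem – Uniform Distribution

### A. A Kraft Inequality

In this subsection the map $\mathbf U\mapsto\mathbf X$ need not be injective. Let $\mathbf U$ be uniform, let $\mathsf H$ denote entropy in base $q$, and put $h(J)=\mathsf H(\mathbf X_J)$. Let $V(J)$ be the set of all $i$ such that $J$ 1-verifies $\mathbf u_i$. The first lemma says that information carried by only one strand of $J$ cannot be verified.

**Lemma 1.** For every $J\subseteq[n]$,
$$|V(J)|\le h(J)-\sum_{j\in J}\big(h(J)-h(J\setminus\{j\})\big).$$

*Proof.* Let $W=(\mathbf u_i)_{i\in V(J)}$. It has entropy $|V(J)|$, and it is a function of $\mathbf X_J$ and of each $\mathbf X_{J\setminus\{j\}}$. By the chain rule, and since conditioning does not increase entropy,
$$h(J)-|V(J)|=\mathsf H(\mathbf X_J\mid W)\ge\sum_{j\in J}\mathsf H(\mathbf x_j\mid \mathbf X_{J\setminus\{j\}},W)=\sum_{j\in J}\mathsf H(\mathbf x_j\mid \mathbf X_{J\setminus\{j\}}).\qquad\blacksquare$$

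Let $\pi=(j_1,\dots,j_n)$ be a uniformly random ordering of $[n]$, and let $J_r=\{j_1,\dots,j_r\}$. Denote by $D_{i,e}$ the least $r$ for which $J_r$ $e$-verifies $\mathbf u_i$, or $\infty$ if there is none. The empty set is not a retrieval set, so $D_{i,e}>e$. We set $1/\infty=0$.

**Theorem 1.** For every map $\mathbf U\mapsto \mathbf X$ and every $e\ge1$,
$$\sum_{i=1}^k\mathbb E\left[\frac1{D_{i,e}-e}\right]\le\frac1n\sum_{j=1}^nh(\{j\})\le1 .$$

*Proof.* If $J_r$ $e$-verifies $\mathbf u_i$, then $J_{r-e+1}$ 1-verifies it. Hence $D_{i,e}-e\ge D_{i,1}-1$, and we may assume $e=1$.

Put $h_r=\mathbb E[h(J_r)]$ and $v_r=\mathbb E|V(J_r)|=\sum_iP[D_{i,1}\le r]$. Averaging Lemma 1 over the sets of size $r$ gives
$$v_r\le h_r-r(h_r-h_{r-1})=rh_{r-1}-(r-1)h_r.$$
In particular, $v_n\le h_n$. Every $D\in\{2,\dots,n\}\cup\{\infty\}$ satisfies
$$\frac1{D-1}=\sum_{r=2}^n\frac{\mathbf 1[D\le r]}{r(r-1)}+\frac{\mathbf 1[D\le n]}n.\tag{1}$$
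Therefore,
$$\sum_{i=1}^k\mathbb E\left[\frac1{D_{i,1}-1}\right]=\sum_{r=2}^n\frac{v_r}{r(r-1)}+\frac{v_n}n\le\sum_{r=2}^n\left(\frac{h_{r-1}}{r-1}-\frac{h_r}r\right)+\frac{h_n}n=h_1 .$$
Finally, $h_1$ is the average entropy of one strand, which is at most one. $\blacksquare$

**Example 1.** Let $\mathbf X=(\mathbf u_1,\mathbf u_1,\mathbf u_2,\mathbf u_2)$ and $e=t=1$. Then $D_{i,1}$ equals $2,3,4$ with probabilities $\frac16,\frac26,\frac36$. Each term in Theorem 1 is $\frac12$, so equality holds. Equality also holds for a $[4,2]$ MDS code, where $D_{i,1}=3$ always. The expected numbers of reads are $6$ and $13/3$, respectively. Thus the occasional early verification of the first code is outweighed by its late ones.

### B. Optimality of MDS Codes

Write $a_d=\mathbb E[\nu_t(n,d)]$. The next claim converts Theorem 1 into a bound on reads.

**Claim 1.** Let $e\ge1$ and $1\le k\le n-e$. There is $\lambda>a_{k+e}$ such that
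$$a_{m+e}\ge\lambda-(\lambda-a_{k+e})\frac km\qquad\text{for all }1\le m\le n-e,$$
with equality only for $m=k$.

*Proof.* Let $G_{(1)}<\dots<G_{(n)}$ be the order statistics of the $G_j$, so that $a_d=n\mathbb E[G_{(d)}]$. For $1\le d<n$,
$$d(a_{d+1}-a_d)=n\int_0^\infty d\binom ndF(x)^d(1-F(x))^{n-d}\,\mathrm dx=n\,\mathbb E[\varphi(G_{(d)})],\tag{2}$$
because $G_{(d)}$ has density $d\binom ndF^{d-1}(1-F)^{n-d}f$.

Let $b_m=ma_{m+e}$ for $0\le m\le n-e$. For $m\ge1$ and $d=m+e-1$, (2) gives
$$b_m-b_{m-1}=a_d+\frac{m}{m+e-1}\,n\,\mathbb E[\varphi(G_{(d)})].\tag{3}$$
The first term is strictly increasing in $m$. The second is a product of positive nondecreasing factors. Hence $(b_m)$ is strictly convex.

Choose $\lambda>b_k-b_{k-1}$, with $\lambda<b_{k+1}-b_k$ if $k<n-e$. Then $b_m\ge b_k+\lambda(m-k)$, with equality only for $m=k$, and dividing by $m$ gives the stated inequality. Moreover,
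$$\lambda>b_k-b_{k-1}=a_{k+e}+(k-1)(a_{k+e}-a_{k+e-1})\ge a_{k+e}.\qquad\blacksquare$$

**Theorem 2.** Let $t,e\ge1$ and $n\ge k+e$. Every $(n,k)$ code satisfies
$$T^{(e)}_{\max}(\mathcal C,\mathbf p_u)\ge T^{(e)}_{\rm avg}(\mathcal C,\mathbf p_u)\ge\mathbb E[\nu_t(n,k+e)].$$
Each of the two quantities equals the bound if and only if $\mathcal C$ is MDS.

*Proof.* Relabeling the strands preserves the distribution of the reads and does not change the numbers $\nu_t(n,1),\dots,\nu_t(n,n)$. So the order of retrieval is uniform and independent of these numbers. If $[n]$ fails to $e$-verify some $\mathbf u_i$, both quantities are infinite. Otherwise $\tau_{i,e}=\nu_t(n,D_{i,e})$, and thus $\mathbb E[\tau_{i,e}]=\mathbb E[a_{D_{i,e}}]$. By Claim 1 and Theorem 1,
$$T^{(e)}_{\rm avg}(\mathcal C,\mathbf p_u)\ge\lambda-(\lambda-a_{k+e})\sum_{i=1}^k\mathbb E\left[\frac1{D_{i,e}-e}\right]\ge a_{k+e}.$$

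Equality forces $D_{i,e}=k+e$ for every $i$ and every ordering. Then each set of $k+e$ strands $e$-verifies all information strands, so each set of $k$ strands determines $\mathbf U$, and $\mathcal C$ is MDS. Conversely, an MDS code has $\tau_{i,e}\le\nu_t(n,k+e)$ for every $i$, so both quantities equal the bound. $\blacksquare$

For instance, with $t=1$, the $(8,4)$ code of [1] retrieves a strand in $403/105\approx3.84$ expected reads. If one strand may be wrong, every $(8,4)$ code needs at least $8(H_8-H_3)=743/105\approx7.08$ reads on average.

## V. The Verified Coverage Depth Problem – Arbitrary Distributions

### A. A Lower Bound Independent of the Code

For general $\mathbf p$ the order of retrieval is not uniform, so Theorem 1 does not apply. We instead integrate Lemma 1 over time. Let $Y_j=\psi(G_j)/p_j$, with order statistics $Y_{(1)}\le\dots\le Y_{(n)}$.

**Lemma 2.** For every $(n,k)$ code, every $\mathbf p$, and all $t,e\ge1$,
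$$k\,T^{(e)}_{\rm avg}(\mathcal C,\mathbf p)\ge\mathbb E\big[Y_{(1)}+\dots+Y_{(k)}\big].$$

*Proof.* It suffices to take $e=1$. Let $A(s)=\{j:Z_j\le s\}$, and define
$$g_j(s)=\mathbb E\big[h(A(s)\cup\{j\})-h(A(s)\setminus\{j\})\big].$$
The variable inside this expectation is independent of $Z_j$. Hence Lemma 1 gives
$$k\,T^{(1)}_{\rm avg}=\mathbb E\int_0^\infty\big(k-|V(A(s))|\big)\,\mathrm ds\ge\mathbb E\int_0^\infty\big(k-h(A(s))\big)\,\mathrm ds+\sum_{j=1}^n\int_0^\infty F(p_js)g_j(s)\,\mathrm ds.\tag{4}$$

Let $\xi_j$ be the jump of $h(A(s))$ at time $Z_j$. Then $0\le\xi_j\le1$ and $\mathbb E[\xi_j\mid Z_j=s]=g_j(s)$. Since the code is injective, $\sum_j\xi_j=k$. The first term on the right of (4) therefore equals $\mathbb E\sum_j\xi_jZ_j$.

Since $Z_j$ has density $p_jf(p_js)$,
$$\int_0^\infty F(p_js)g_j(s)\,\mathrm ds=\int_0^\infty\frac{\varphi(p_js)}{p_j}\,g_j(s)\,p_jf(p_js)\,\mathrm ds=\mathbb E\left[\xi_j\frac{\varphi(G_j)}{p_j}\right].$$
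So the right side of (4) equals $\mathbb E\sum_j\xi_jY_j$. For weights in $[0,1]$ with total $k$, the sum $\sum_j\xi_jY_j$ is at least the sum of the $k$ smallest $Y_j$. $\blacksquare$

### B. The Optimal Distribution for $t=1$

For error-free full retrieval with $t=1$, the optimal pair is an MDS code with the uniform distribution [1]. We show that the same pair is optimal here.

**Theorem 3.** Let $t=1$, $e\ge1$, and $n\ge k+e$. For every $(n,k)$ code and every $\mathbf p$,
$$T^{(e)}_{\rm avg}(\mathcal C,\mathbf p)\ge n(H_n-H_{n-k-e}),$$
with equality if and only if $\mathcal C$ is MDS and $\mathbf p=\mathbf p_u$.

*Proof.* By Theorem 2, it suffices to prove strict inequality for $\mathbf p\ne\mathbf p_u$. We use induction on $e$.

Let $e=1$, and put $N(y)=|\{j:Y_j\le y\}|$. The bound of Lemma 2 equals
$$\int_0^\infty\mathbb E\big[(k-N(y))^+\big]\,\mathrm dy.\tag{5}$$
We minimize the integrand by a standard averaging argument (cf. [16]). Fix $y>0$. We have $P[Y_j>y]=S(p_j)$, where $S(p)=\exp(-\chi(py))$. The function $S$ is strictly log-convex. Hence $1-S$ is concave, and so log-concave.

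Replace two unequal entries of $\mathbf p$ by their mean. This strictly increases the probability that at least one of the two corresponding variables is at most $y$. It does not decrease the probability that both are. With positive probability all the other variables exceed $y$, so $\mathbb E[(k-N(y))^+]$ strictly decreases. This expectation extends continuously to the closed simplex, where the same argument applies. Its unique minimizer is therefore $\mathbf p_u$.

At $\mathbf p_u$, identity (3) with $e=1$ reads $\mathbb E[Y_{(m)}]=b_m-b_{m-1}$. So (5) equals $b_k=ka_{k+1}$ at $\mathbf p_u$, and is strictly larger for every other $\mathbf p$.

Now let $e\ge2$, and assume that the average is finite. Then deleting any strand $j$ leaves an $(n-1,k)$ code $\mathcal C_j$. If $J$ $e$-verifies $\mathbf u_i$ in $\mathcal C$, then $J\setminus\{j\}$ $(e-1)$-verifies it in $\mathcal C_j$.

Condition on the first read having index $j$. The later reads with other indices are i.i.d., and each of them costs an independent geometric number of reads with mean $1/(1-p_j)$. The induction hypothesis yields
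$$T^{(e)}_{\rm avg}(\mathcal C,\mathbf p)\ge1+(n-1)(H_{n-1}-H_{n-k-e})\sum_{j=1}^n\frac{p_j}{1-p_j}.$$
By strict convexity, the sum exceeds $n/(n-1)$ when $\mathbf p\neq\mathbf p_u$. The right side then exceeds $1+n(H_{n-1}-H_{n-k-e})=n(H_n-H_{n-k-e})$. $\blacksquare$

### C. Codes for a Given Distribution

When a non-uniform $\mathbf p$ is prescribed, MDS codes need not be optimal.

**Example 2.** Let $t=e=1$ and $\mathbf X=(\mathbf u_1,\mathbf u_2,\mathbf u_1+\mathbf u_2,\mathbf u_3,\mathbf u_3,\mathbf u_3)$. Give each of the last three strands probability $\delta$, and each of the others $\frac13-\delta$. As $\delta\to0$, the average is $\frac5{18\delta}+O(1)$. A $[6,3]$ MDS code must wait for one of the rare strands, which takes $\frac1{3\delta}$ reads in expectation.

This suggests coding separately over groups of strands with similar probabilities. If the group of strand $j$ is decoded at time $s_j$, then this strand supplies on average $F(p_js_j)$ information strands. Accordingly, for $k<n$ define
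$$L(\mathbf p,k)=\min\Big\{\frac1k\sum_{j=1}^ns_jF(p_js_j)\ :\ s_j\ge0,\ \sum_{j=1}^nF(p_js_j)=k\Big\}.\tag{6}$$

**Claim 2.** Let $y>0$ be the unique solution of $\sum_jF(\chi(p_jy))=k$, and put $x_j=\chi(p_jy)$. The minimum in (6) is attained at $s_j=x_j/p_j$, and
$$kL(\mathbf p,k)=ky-\sum_{j=1}^n\mathbb E\big[(y-Y_j)^+\big].$$

*Proof.* The function $s\mapsto(y-s)F(p_js)$ vanishes at zero and has derivative
$$\big(y-\psi(p_js)/p_j\big)\,p_jf(p_js).$$
So it is maximized at $s=x_j/p_j$. Integrating the derivative up to this point shows that the maximum is $\mathbb E[(y-Y_j)^+]$.

Every feasible point of (6) satisfies $\sum_js_jF(p_js_j)=ky-\sum_j(y-s_j)F(p_js_j)$. The point $s_j=x_j/p_j$ is feasible and maximizes every subtracted term. $\blacksquare$

**Construction 1.** Let $q\ge n$, and take $x_j$ and $s_j$ from Claim 2. Sort the strands by $s_j$, and cut them into $B=\lfloor\sqrt n\rfloor$ consecutive groups $\Gamma_1,\dots,\Gamma_B$ whose sizes differ by at most one. By rounding partial sums, choose integers $k_b$ with total $k$ such that $|k_b-\sum_{j\in\Gamma_b}F(x_j)|<1$. Split the information strands into blocks of sizes $k_1,\dots,k_B$, and encode block $b$ onto $\Gamma_b$ with a Reed–Solomon code.

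**Theorem 4.** For all $t,e\ge1$, every $(n,k)$ code with $k<n$, and every $\mathbf p$,
$$T^{(e)}_{\rm avg}(\mathcal C,\mathbf p)\ge L(\mathbf p,k).$$
Conversely, fix $t$, $e$, $R\in(0,1)$, and $0<w_-\le w_+$. Suppose that $n\to\infty$, $k/n\to R$, $q\ge n$, and $w_-\le np_j\le w_+$ for all $j$. Then Construction 1 has $T^{(e)}_{\rm avg}=(1+o(1))L(\mathbf p,k)$.

*Proof.* We have $Y_{(1)}+\dots+Y_{(k)}\ge ky-\sum_j(y-Y_j)^+$. Lemma 2 and Claim 2 now give the lower bound.

For the construction, note that $F(\chi(w_-y/n))\le k/n\le F(\chi(w_+y/n))$. Hence $y=\Theta(n)$, and all the $x_j$ lie in a fixed compact subinterval of $(0,\infty)$. It follows that the $s_j$ and $L=L(\mathbf p,k)$ are $\Theta(n)$, and that $k_b+e\le|\Gamma_b|$ for large $n$.

Let $\bar s_b=\max_{j\in\Gamma_b}s_j$ and fix $\theta>0$. By time $(1+\theta)\bar s_b$, each $j\in\Gamma_b$ is retrieved with probability at least $F((1+\theta)x_j)\ge F(x_j)+\theta'$, for a constant $\theta'>0$. By Hoeffding's inequality, at least $k_b+e$ strands of $\Gamma_b$ are retrieved by then, except with probability $\exp(-\Omega(\sqrt n))$. These strands $e$-verify the whole block.

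On the exceptional event, the verification time is at most $\max_jZ_j$, whose second moment is $O(n^3)$. By the Cauchy–Schwarz inequality, this event contributes $o(1)$ to the expectation. So block $b$ is verified in expected time at most $(1+\theta)\bar s_b+o(1)$.

Since the groups are consecutive in the sorted order,
$$\sum_bk_b\bar s_b\le\sum_js_jF(x_j)+\big(\lceil n/B\rceil+B\big)\max_js_j=kL+O(n^{3/2}).$$
Divide by $k$, and recall that $\theta$ is arbitrary. $\blacksquare$

**Corollary 1.** Let $c_t=\inf_{x>0}x/F(x)$. For all $t,e\ge1$, every code and distribution satisfy $T^{(e)}_{\rm avg}(\mathcal C,\mathbf p)\ge c_tk$. For fixed $t$ and $e$, the infimum over $n,\ell,\mathcal C,\mathbf p$ is $(c_t+o(1))k$ as $k\to\infty$.

*Proof.* We may assume $k<n$. Every feasible point of (6) has $s_j\ge c_tF(p_js_j)/p_j$. By the Cauchy–Schwarz inequality,
$$\sum_js_jF(p_js_j)\ge c_t\sum_j\frac{F(p_js_j)^2}{p_j}\ge c_tk^2.$$
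For the upper bound, fix $x>0$ and take $n=\lceil k/F(x)\rceil$. Then $L(\mathbf p_u,k)=nF^{-1}(k/n)=(1+o(1))kx/F(x)$, and Theorem 4 applies. $\blacksquare$

Here $c_1=1$, $c_2\approx3.351$, and $c_3\approx5.149$. For $t\ge2$, these constants are also the thresholds for the $(t+1)$-core of a random graph [17].

## VI. Other Error Models

### A. Wrong Reads

Let $t=1$, and suppose that at most $e$ individual *reads* are wrong. This is a weaker adversary, since two reads of one strand now check each other. Let $\sigma_{i,e}$ be the least $m$ such that, after deleting any $e$ or fewer of the first $m$ reads, the remaining indices form a retrieval set of $\mathbf u_i$.

**Theorem 5.** For every code, every $\mathbf p$, and every $e\ge1$,
$$\sum_{i=1}^k\frac1{\mathbb E[\sigma_{i,e}]-e}\le\sum_{i=1}^k\mathbb E\left[\frac1{\sigma_{i,e}-e}\right]\le1,\qquad\text{and hence}\qquad\frac1k\sum_{i=1}^k\mathbb E[\sigma_{i,e}]\ge k+e.$$
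Conversely, let $m_1,\dots,m_k$ be positive integers with $\sum_i1/m_i\le1$, and let $\theta>0$. For suitable $n$ and $\ell$, some code has $\mathbb E[\sigma_{i,e}]\le m_i+e+\theta$ for all $i$ under $\mathbf p_u$.

*Proof.* Draw $M$ reads, and regard the corresponding strands, with repetitions, as a map with $M$ coordinates. Permuting the reads uniformly does not change their distribution. Applying Theorem 1 conditionally on the draw gives
$$\sum_{i=1}^k\mathbb E\left[\frac{\mathbf 1[\sigma_{i,e}\le M]}{\sigma_{i,e}-e}\right]\le1.$$
Let $M\to\infty$. The other two inequalities follow from the convexity of $1/x$.

For the converse we use the construction of [11]. Take $\ell$ divisible by every $m_i$, with $4^{\ell/m_i}\ge n$. Cut $\mathbf u_i$ into $m_i$ symbols and encode them with an $[n,m_i]$ Reed–Solomon code. Let $\mathbf x_j$ be the concatenation of the $j$-th symbols of these $k$ codewords, padded to length $\ell$. Any $m_i$ distinct strands determine $\mathbf u_i$. Hence $\mathbb E[\sigma_{i,e}]\le\mathbb E[\nu_1(n,m_i+e)]$, which tends to $m_i+e$ as $n\to\infty$. $\blacksquare$

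Thus the possibility of one wrong read already rules out every average below $k+1$. For uncoded storage with $e=1$, Haldane's identity [18] gives $\mathbb E[1/(\sigma_{i,1}-1)]=p_i$, so the Kraft sum equals one for every $\mathbf p$.

### B. Content-Dependent Stopping

A *sequential decoder* for $\mathbf u_i$ sees the indices of the reads and the values of the retrieved strands. It stops at a time of its choice and outputs a value. With a nonlinear code, it may be able to stop safely before Definition 1 is met. The next theorem, proved in Appendix A, limits the gain.

**Theorem 6.** Let $t,e\ge1$ and $n\ge k+e$, and let the message and the channel distribution be uniform. Put $\eta=\log_q(3kH_n)$, and assume that $k'=\lfloor(1-\eta)k\rfloor\ge1$. For any $(n,k)$ code, consider sequential decoders for $\mathbf u_1,\dots,\mathbf u_k$ that never output a wrong value when at most $e$ strands are wrong. When no strand is wrong, their expected number of reads, averaged over $i$, is at least $\mathbb E[\nu_t(n,k'+e)]$.

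For example, $\eta<0.09$ when $\ell=150$, $k\le10^6$, and $n\le10^7$.

### C. Random Errors

Finally, we drop both the worst-case errors and the requirement that the decoder is never wrong. Each strand is independently replaced, with probability $\varepsilon$, by an independent uniform element of $\mathbb F_q$. This models the errors that remain after any inner code or checksum has been applied. The proof is in Appendix B.

**Theorem 7.** Fix $t\ge1$, $\varepsilon\in(0,1)$, and $0<R<1-\varepsilon$, and let $x_0=F^{-1}(R/(1-\varepsilon))$. Consider linear $(n,k)$ codes with $n\to\infty$, $k/n\to R$, and $n^3/q\to0$, with a uniform message and uniform sampling. If sequential decoders for the information strands have average error probability $o(1)$, then their average expected number of reads is at least $(x_0-o(1))n$. A Reed–Solomon code recovers the entire message with error probability $o(1)$ in $(x_0+o(1))n$ expected reads.

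## VII. Conclusion

Under uniform sampling, the advantage of random access over full retrieval depends on trusting every retrieved strand. Once one strand may be wrong, the two problems have the same optimal value and the same optimal codes, for all parameters that admit an MDS code. Several questions remain open.

1. For $t\ge2$ and finite $k$, which pairs $(\mathcal C,\mathbf p)$ are exactly optimal? Corollary 1 gives only the leading term.
2. What is the optimum for wrong reads at a fixed positive rate? Theorem 5 is tight as the rate tends to zero.
3. Is the loss $\eta$ in Theorem 6 necessary when $\ell=\Theta(\log k)$?
4. With random errors, how does the cost change as the permitted error probability grows from $o(1)$ to order $\varepsilon$?

## Appendix A: Proof of Theorem 6

Let $\pi$ and $J_r$ be as in Section IV, with $\pi$ independent of $\mathbf U$. Let $\widetilde D_{i,e}$ be the least $r$ such that all messages whose codewords are within distance $e$ of $\mathbf X$ on $J_r$ have the same $i$-th strand. In a run without errors, a decoder that is never wrong cannot stop before $\widetilde D_{i,e}$ strands are retrieved. As before, $\widetilde D_{i,e}-e\ge\widetilde D_{i,1}-1\ge1$. We show that
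$$\kappa:=\sum_{i=1}^k\mathbb E\left[\frac1{\widetilde D_{i,1}-1}\right]\le\frac1{1-\eta}.\tag{7}$$

Let $I_r=\{i:\widetilde D_{i,1}\le r\}$ and $W_r=(I_r,(\mathbf u_i)_{i\in I_r})$. Then $W_r$ is a function of $J_r$ and $\mathbf X_{J_r}$. Given $\pi$, a value of $W_r$ with first component $I$ has probability at most $q^{-|I|}$. Hence $\mathbb E|I_r|\le\mathsf H(W_r\mid\pi)\le h_r$. By the chain rule and the symmetry among $j_1,\dots,j_r$,
$$
\begin{aligned}
h_r&\ge\mathsf H(W_r\mid\pi)+r\,\mathsf H(\mathbf x_{j_r}\mid\mathbf X_{J_{r-1}},W_r,\pi)\\
&\ge\mathbb E|I_r|+r\big(h_r-h_{r-1}-\mathsf H(W_r\mid\mathbf X_{J_{r-1}},\pi)\big).
\end{aligned}
$$

Every message consistent with $\mathbf X_{J_{r-1}}$ agrees with $\mathbf U$ on $I_r$. Also, $I_{r-1}$ is determined by $\mathbf X_{J_{r-1}}$ and $\pi$. Given these, $W_r$ is therefore determined by $I_r\setminus I_{r-1}$.

Put $\mu_r=\mathbb E|I_r\setminus I_{r-1}|$. By subadditivity and concavity, the entropy of this random subset of $[k]$ is at most $k$ times that of a Bernoulli variable with mean $\mu_r/k$. This is at most $\mu_r\log_q(3k/\mu_r)$, interpreted as zero when $\mu_r=0$. Consequently,
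$$\mathbb E|I_r|\le rh_{r-1}-(r-1)h_r+r\mu_r\log_q(3k/\mu_r).$$

Now sum using (1), as in Theorem 1. Since $\kappa=\sum_{r=2}^n\mu_r/(r-1)$, Jensen's inequality gives, for $\kappa>0$,
$$\kappa\le1+\sum_{r=2}^n\frac{\mu_r}{r-1}\log_q\frac{3k}{\mu_r}\le1+\kappa\log_q\frac{3kH_{n-1}}\kappa.$$
If $\kappa\ge1$, then $\kappa\le1+\eta\kappa$. Thus (7) holds in all cases.

Finally, apply Claim 1 with $k'$ in place of $k$, together with the independence used in Theorem 2. The average expected number of reads is at least
$$\lambda-(\lambda-a_{k'+e})\frac{k'\kappa}k\ge a_{k'+e}.\qquad\blacksquare$$

## Appendix B: Proof of Theorem 7

Let $K$ be the set of strands that were not replaced, and let $\mathbf y$ be the resulting word. Let $J_r$ be the set of the first $r$ retrieved strands. Let $D_i$ be the least $r$ such that $J_r\cap K$ 1-verifies $\mathbf u_i$. Condition on $K$, and apply Theorem 1 to the map in which the coordinates outside $K$ are made constant. This gives
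$$\sum_{i=1}^k\mathbb E[1/D_i]\le\mathbb E|K|/n=1-\varepsilon.\tag{8}$$

We may assume that all decoders stop almost surely. Let $N_i$ be the number of retrieved strands when decoder $i$ stops, and let $\delta_i$ be its error probability.

**Claim 3.** $P[N_i<D_i]\le2\delta_i/\varepsilon+n^3/q$.

*Proof.* Condition on the whole sequence of read indices and on the decoder's randomness. Fix $r$ and put $J=J_r$. The event $N_i=r$, and the output on this event, are functions of $\mathbf y_J$.

Call $S\subseteq J$ *deficient* if it is not a retrieval set of $\mathbf u_i$. A retrieval set that does not 1-verify $\mathbf u_i$ has the form $S\cup\{j\}$ with $S$ deficient; fix one such representation for each. This partitions the non-verifying subsets of $J$ into classes. Each class consists of a deficient set $S$ and of $m\ge0$ retrieval sets $S\cup\{j\}$.

Condition on $K\cap J$ lying in one class. With $w=(1-\varepsilon)/\varepsilon$, the $m+1$ possibilities have probabilities proportional to $1,w,\dots,w$. For each of the $m$ indices $j$, the $j$-th column of the generator matrix is outside the span of the columns in $S$. So $\mathbf x_j$ is uniform and independent of $\mathbf X_S$, and $\mathbf y_J$ has the same distribution under all $m+1$ possibilities. Observing $\mathbf y_J$ therefore does not change their probabilities.

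If $K\cap J=S$, then $\mathbf u_i$ is uniform and independent of $\mathbf y_J$. If $K\cap J=S\cup\{j\}$, then $\mathbf u_i$ is a linear form in $\mathbf y_S$ and $\mathbf y_j$, with a nonzero coefficient on $\mathbf y_j$. The $m$ values of these forms are distinct except with probability at most $r^2/q$. When they are distinct, every output is wrong with conditional probability at least
$$\frac{(1-1/q)+(m-1)^+w}{1+mw}\ge\frac1{2(1+w)}=\frac\varepsilon2 .$$

Summing over the classes gives
$$P[N_i=r<D_i]\le\frac2\varepsilon P[N_i=r,\ \text{error}]+\frac{r^2}q.$$
Now sum over $0\le r\le n$. $\blacksquare$

*Lower bound.* Put $u_0=R/(1-\varepsilon)$ and $z=\psi(x_0)>x_0$. As in Claim 2, $(z-x)F(x)$ is maximized at $x_0$. With $F^{-1}(1)=\infty$, it follows that
$$\min\{F^{-1}(u),z\}\ge z-(z-x_0)\frac{u_0}u\qquad(0<u\le1).\tag{9}$$

Fix $\theta>0$. By time $nx$, the number of reads is $(x+o(1))n$ and the number of retrieved strands is $(F(x)+o(1))n$. Both estimates hold in probability, uniformly for $x\in[0,z]$. Hence, with probability $1-o(1)$,
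$$\nu_t(n,d)/n\ge\min\{F^{-1}(d/n),z\}-\theta\qquad\text{for all }d\in[n].$$

Let $\mathcal E_i$ be the intersection of this event with $\{N_i\ge D_i\}$. By Claim 3, the average of $P[\mathcal E_i]$ over $i$ tends to one. Let $M_i$ be the number of reads used by decoder $i$. Then
$$\frac{M_i}n\ge z\,\mathbf 1[\mathcal E_i]-(z-x_0)\frac{u_0n}{D_i}-\theta .$$
On $\mathcal E_i$ this follows from (9), and elsewhere the right side is negative. Averaging and using (8),
$$\frac1{kn}\sum_{i=1}^k\mathbb E[M_i]\ge z-(z-x_0)\frac{u_0(1-\varepsilon)n}k-\theta-o(1)=x_0-\theta-o(1).$$
Since $\theta$ is arbitrary, the lower bound follows.

*Upper bound.* Use a Reed–Solomon code, and let $\Delta=\lceil2n/\log_2q\rceil=o(n)$. Stop when some codeword agrees with $k+\Delta$ retrieved values, and output it. If this never happens, stop when all strands are retrieved.

A wrong codeword agrees with fewer than $k$ intact strands. On a fixed set of $k+\Delta$ positions with fewer than $k$ intact strands, $\mathbf y$ is uniform, so it matches some codeword with probability $q^{-\Delta}$. A wrong codeword is thus accepted with probability at most $2^nq^{-\Delta}\le2^{-n}$.

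For fixed $\theta>0$, we have $(1-\varepsilon)F(x_0+\theta)>R$. By Hoeffding's inequality, $k+\Delta$ intact strands are retrieved by time $(x_0+\theta)n$, except with probability $\exp(-\Omega(n))$. As in Theorem 4, this exceptional event contributes $o(1)$ to the expected time. So the error probability is $o(1)$, and the expected number of reads is at most $(x_0+o(1))n$. $\blacksquare$
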